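# THE PATH SEPARATION NEEDED FOR ℓ₁ MULTIPATH MITIGATION IN SPECTRUM ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The spectrum of an Auto-Regressive (AR) source of order $P$, received together with its echoes, can be estimated by finding the symmetric filter of half-length $K\ge P$ that minimizes the $\ell_1$ norm of the filtered autocorrelation. We ask how far apart the paths must be for this method to recover every source, given integer delays, no noise and exact correlations at all lags. For one echo the answer is $K+1$ samples. For two or three echoes of arbitrary gains it is of order $K$. For four echoes no separation suffices. For a large number $M$ of weak echoes the answer is of order $PM$, with an asymptotic constant that tends to 2 as the echoes weaken. In contrast, a linear estimate needs a separation of only $P+1$, which is optimal. We also give a counterexample to the published consistency theorem for the $\ell_0$ criterion, and show that combining sensors can destroy exact recovery.

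## 1. INTRODUCTION

Echoes add zeros to the spectrum of an AR source and thereby bias the Yule-Walker estimate of its parameters. Yeredor [10] proposed to remove this bias by searching for a short filter that makes the received autocorrelation as sparse as possible. He stated a consistency theorem for the $\ell_0$ norm under a minimum separation between the paths. His algorithm uses the $\ell_1$ norm and performed well in simulation, but its consistency in the presence of echoes was left open, even for separated paths.

Related guarantees do not settle this question. The criterion is formally the peak distortion of Lucky [6], who showed that it is minimized by zero forcing when the central tap of the input exceeds the absolute sum of the others. The autocorrelation of an AR(1) source with a pole at $1/3$ already violates that condition. Saligrama and Zhao [7] recover an AR filter and a driving spike train by $\ell_1$ minimization, under a spike separation that depends on the filter's decay rate and on the amplitudes. Sun and Donoho [8] treat Bernoulli-Gaussian spikes. In our problem the spikes lie at the *differences* of the delays, and these can be adjacent however far apart the paths are.

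In this paper we study the least separation that guarantees recovery for all pole locations. We consider a real, noiseless model with integer delays and exact correlations at all lags. The results are listed below, where $\mu$ is the absolute sum of the off-center taps of the channel's normalized autocorrelation.

| Channel | Separation required by $\ell_1$ minimization |
|---|---|
| One echo, any gain | exactly $K+1$ |
| Two or three echoes, any gains | between $K+1$ and $10^9K$ |
| Four echoes, even with $\mu\le\mu_0$ for any given $\mu_0>1$ | no finite value |
| Up to $M$ echoes, $\mu\le\mu_0\in(0,1)$, $M\to\infty$ | between $(2-o(1))PM$ and $2PM/(1-\mu_0)+K$ |

Our positive results for several echoes use the principle that $\ell_1$ recovery succeeds if every perturbation has less than half of its mass on the true support (see, e.g., Donoho and Logan [2]). To make them independent of the poles, we adapt the shift-invariance argument of Borwein and Erdélyi [1]. The lower bound $2PM$ comes from a variant of the Erdős-Turán construction [3], in which nearly all gaps are nearly equal.

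## 2. PROBLEM FORMULATION

Let $s[n]$ be a real AR process of order $P\ge1$, with a stable polynomial $A(z)=1+\sum_{k=1}^Pa_kz^{-k}$, $a_P\ne0$, and autocorrelation $r[\ell]$. Its inverse spectrum $H(\omega)>0$ is the transform of a symmetric filter $h$ on $[-P,P]$, so that $h*r=\delta$. The received signal is
$$x[n]=\sum_{m=0}^Mg_m\,s[n-\tau_m],$$
with nonzero real gains and integer delays $0=\tau_0<\dots<\tau_M$. The channel is *$D$-separated* if all gaps $\tau_m-\tau_{m-1}$ are at least $D$. The autocorrelation of $x$ is
$$R=\beta*r,\qquad \beta[\ell]\triangleq\sum_{m,n}g_mg_n\,\delta[\ell-\tau_m+\tau_n].$$
The overall gain is immaterial, and unless stated otherwise we take $\beta[0]=1$. Define
$$\gamma\triangleq\beta-\delta,\qquad \mu\triangleq\|\gamma\|_1,\qquad S\triangleq\{\tau_m-\tau_n:m\neq n\},$$
and let $S_+$ be the set of positive lags in $S$.

For a given $K\ge P$, the method of [10] solves
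$$\min_{\tilde h}\|\tilde h*R\|_1\quad s.t.\quad(\tilde h*R)[0]=1\tag{1}$$
over symmetric filters on $[-K,K]$. The true filter $h$ is feasible and has cost $\|\beta\|_1$. We call (1) *exact* if $h$ is its only minimizer, as is evident when $M=0$. We say that (1) *fails* if $h$ is not a minimizer.

In practice one uses estimated correlations and sums over $|\ell|\le L$. Suppose that $L\to\infty$ slowly enough for the total absolute error of these correlations to vanish in probability. The sample cost then converges, uniformly over unit-norm filters, to the cost in (1), which is a norm. The constraint converges as well. Exactness therefore implies consistency, and failure implies inconsistency.

We denote by $D^*(M,\mu_0)$ the least $D$ for which (1) is exact for every AR($P$) source and every $D$-separated channel with at most $M$ echoes and $\mu\le\mu_0$. We write $D^*(M)$ when $\mu$ is unrestricted.

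The classical two-sided linear interpolator (e.g., [4]) provides a benchmark.

**Proposition 1.** *If $D\ge P+1$, then for any number of echoes and any gains, $h$ is the only filter on $[-P,P]$ satisfying $(\tilde h*R)[\ell]=\delta[\ell]$ for $|\ell|\le P$. If $D\le P$, no method identifies all sources, even with one echo.*

*Proof.* If $D>P$, then $h*R=\beta$ satisfies these equations. Their Toeplitz matrix is positive definite, since the spectrum of $x$ is positive almost everywhere. For the converse, let both $A(z)$ and the channel equal $1-az^{-P}$. With Gaussian driving noise, $x$ is white and Gaussian for every $0<a<1$. □

We shall use three elementary facts. First, write a feasible filter as $\tilde h=h+q$ and set $e\triangleq q*R$. Then $e$ is symmetric, $e[0]=0$, and
$$\|\tilde h*R\|_1-\|\beta\|_1\ \ge\ \sum_{\ell\notin S}|e[\ell]|-\sum_{\ell\in S}|e[\ell]|.\tag{2}$$

Second, the Yule-Walker equations for $r$ imply that $f=\tilde h*r$ satisfies
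$$f[\ell]=-\sum_{k=1}^Pa_kf[\ell-k],\qquad\ell>K.\tag{3}$$

Third, suppose that a symmetric filter $f$ satisfies
$$\|f*\beta\|_1<(f*\beta)[0]\,\|\beta\|_1.\tag{4}$$
If its half-length is at most $K-P$, a multiple of $f*h$ shows that (1) fails for every source. If its half-length is at most $K$, a multiple of $f$ itself shows that (1) fails for $A(z)=1-az^{-P}$ with small $a\ne0$, because $r/r[0]\to\delta$ in $\ell_1$ as $a\to0$.

Any reduction in cost forces an error in the shape of the estimated spectrum.

**Lemma 1.** *If the minimum in (1) is at most $(1-\Delta)\|\beta\|_1$, then for every minimizer $\hat h$, the ratio $\hat H/H$ equals 1 at some frequency and differs from 1 by at least $\Delta/(4K+1)$ at another.*

*Proof.* Let $u=\hat h*r-\delta$, with transform $U=\hat H/H-1$. The constraint says that $U$ has zero mean with respect to the channel's power spectrum, so $U$ vanishes somewhere. Also $\Delta\|\beta\|_1\le\|\beta*u\|_1$, which gives $\|u\|_1\ge\Delta$.

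By (3), every finite section of the Hankel matrix $(u[i+j-1])_{i,j\ge1}$ has rank at most $K$. Its operator norm is at most $\max|U|$, so its trace norm is at most $K\max|U|$. The trace norm bounds the absolute sum along any diagonal. The main diagonal holds the odd positive lags and the next one holds the even positive lags. Hence $\|u\|_1\le(4K+1)\max|U|$. □

## 3. UP TO THREE ECHOES

A single echo is settled by an alternation argument of Chebyshev's type.

**Theorem 1.** $D^*(1)=K+1$.

*Proof.* Let the delay be $d>K$. The transform of $\beta$ is $\Phi(\omega)=1+2\rho\cos d\omega$, with $0<|\rho|\le1/2$. Suppose that $h+q$ is feasible and that $y=(h+q)*R$ has $\|y\|_1\le1+2|\rho|$. Then
$$Y=\Phi\cdot(1+Q/H),\qquad|Y-1|\le2|\rho|.$$

Assume first that $|\rho|<1/2$. At the points $\omega=k\pi/d$, $0\le k\le d$, the function $\Phi$ alternates between the positive values $1\pm2|\rho|$. Thus $Q$ is alternately nonpositive and nonnegative there. It is a polynomial of degree less than $d$ in $\cos\omega$, so its divided difference of order $d$ on these nodes is zero. The terms of this divided difference all have the same sign, so they all vanish, and $Q=0$.

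Now let $|\rho|=1/2$. At each zero $\omega$ of $\Phi$ we have $\sum_{\ell\ne0}y[\ell]\cos\ell\omega=-1$, whereas $\sum_{\ell\ne0}|y[\ell]|\le1$. Hence $\cos\ell\omega=-\operatorname{sign}y[\ell]$ for every $\ell\neq0$ with $y[\ell]\ne0$. The zeros are $2\pi/d$ apart, so $d$ divides every such $\ell$. It follows that the even function $Q/H$ has period $2\pi/d$. If $c$ is its value at $\pi/(2d)$, then $Q-cH$ has $2d>2K$ zeros on the circle. Thus $Q=cH$, and the constraint gives $c=0$.

Finally, take $d=K$, $\rho=1/4$ and $f=\delta-\gamma$. Then $\|f*\beta\|_1=1$, $(f*\beta)[0]=7/8$ and $\|\beta\|_1=3/2$, so (4) holds. □

With more echoes we must control slowly decaying perturbations. For a space $V$ of summable sequences, define the sensitivities (cf. [5])
$$\sigma_k\triangleq\sup_{0\ne u\in V}\frac{|u[k]|}{\|u\|_1}.$$
By Auerbach's lemma (e.g., [9]), a finite-dimensional normed space has a basis of unit vectors $u_i$ whose coordinate functionals have norm one. Therefore $\sigma_k\le\sum_i|u_i[k]|$, and
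$$\sum_k\sigma_k\le\dim V.\tag{5}$$
This yields a discrete form of the inequality in [1], in which prescribed samples may be omitted.

**Lemma 2.** *Let $E$ be a set of at most $n$ integers, and let $\lambda\ge4P(n+1)$. If $h*\varphi$ vanishes on $[\ell-\lambda,\ell+\lambda]$, then*
$$|\varphi[\ell]|\le\frac{4P(n+1)}{\lambda}\sum_{k\notin E}|\varphi[k]|.$$

*Proof.* On this interval, $\varphi$ agrees with a solution of $h*u=0$. The solutions form a shift-invariant space of dimension $2P$.

Scanning from left to right, greedily choose a set $\Omega$ of integers in $[0,\lambda]$ in which no two distinct elements differ by $|k-\ell|$ for any $k\in E$. Each choice excludes at most $n$ later points, so $|\Omega|\ge\lambda/(n+1)\ge4P$.

Apply (5) to the solutions restricted to $\Omega$. Some $k_0\in\Omega$ has sensitivity at most $2P/|\Omega|\le1/2$, so every solution satisfies
$$|u[k_0]|\le\frac{4P}{|\Omega|}\sum_{k\in\Omega\setminus\{k_0\}}|u[k]|.$$
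Shift $k_0$ to $\ell$. The other points of $\Omega$ then lie in the given interval and outside $E$. □

The idea of the next proof is that, near a cluster of lags, the perturbation $e$ is almost a combination of shifted copies of its own central part. Recovery then reduces to a few quadratic inequalities in the gains.

**Theorem 2.** $K+1\le D^*(2)\le D^*(3)\le10^9K$.

*Proof.* The lower bound follows from Theorem 1. Let $M\le3$, $D\ge10^9K$ and $q\ne0$. We show that the right side of (2) is positive. Write $w_m=|g_m|$ and $n_j=|e[j]|$. Since $\sum w_m^2=1$,
$$\sum_{\ell>0}|\beta[\ell]|\le\sum_{m<m'}w_mw_{m'}\le\tfrac32.\tag{6}$$

*Step 1: clusters.* Associate the lag $\tau_{m'}-\tau_m$ with the index interval $[m,m']$. Properly nested intervals give lags at least $D$ apart. For gaps $d_1,d_2,d_3$, the only other distances between positive lags are
$$|d_1-d_2|,\quad|d_2-d_3|,\quad|d_1-d_3|,\quad|d_1-d_2-d_3|,\quad|d_3-d_1-d_2|.$$
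For $M<3$ there are fewer. One of the six intervals $(4^{-i}D,4^{1-i}D)$, $1\le i\le6$, contains none of these numbers. Call it $(\lambda,4\lambda)$, so that $2\cdot10^5K\le\lambda\le D/4$. Then $S_+$ splits into clusters of diameter at most $\lambda$, at mutual distances of at least $4\lambda$.

For a cluster $C$, let $\beta_C$ be the restriction of $\beta$ to $C$, and put $e_C=\beta_C*e$ and $\varphi_C=e-e_C$. Since $h*e=q*\beta$,
$$h*\varphi_C=q*(\beta-\beta_C-\beta_C*\gamma).$$
The sequence in parentheses is supported at distance at least $3\lambda$ from $C$. Hence $h*\varphi_C$ vanishes within $2\lambda$ of $C$, and Lemma 2 applies to $\varphi_C$ at every point within $\lambda$ of $C$.

*Step 2: a finite inequality.* For each cluster we shall choose a set $T_C$ of test points, outside $C$ but within $\lambda$ of it, with at most six points in total. Define the *excess* of $C$ as
$$\sum_{\ell\in C}|e_C[\ell]|-\sum_{\ell\in T_C}|e_C[\ell]|.$$
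We claim that the choice can be made so that
$$\text{total excess}\le\sum_{j\in J}\kappa_jn_j,\qquad J\subset[1,2\lambda],\quad|J|\le6,\quad\text{all }\kappa_j<1.\tag{7}$$

A singleton without test points has zero excess, since $e[0]=0$. For a pair $C=\{t,t+c\}$ with $G=\|\beta_C\|_1$, we have $\sum_C|e_C|=Gn_c$ and
$$|e_C[t-k]|+|e_C[t+c+k]|\ge G(n_k-n_{k+c}),\qquad k\ge1.\tag{8}$$
With the two test points for $k=c$, its excess is thus at most
$$G\min(n_c,n_{2c})\le G(n_c+n_{2c})/2.\tag{9}$$
If no cluster has more than two lags, (6) and (9) give (7) with $\kappa_j\le3/4$.

The only three mutually non-nested index intervals are $[0,1],[1,2],[2,3]$. In the remaining case the gaps are therefore distinct, and the clusters are
$$\{d_1,d_2,d_3\},\qquad\{d_1+d_2,\ d_2+d_3\},\qquad\{d_1+d_2+d_3\}.$$
The taps of the triple have magnitudes $b_i=w_{i-1}w_i$. The pair has spacing $|d_1-d_3|$ and $G=w_0w_2+w_1w_3\le1/2$. Without test points, the excess of the triple is at most
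$$\sum_{i<j}(b_i+b_j)\,n_{|d_i-d_j|}.\tag{10}$$
Each $b_i+b_j$ is at most $1/\sqrt2$, by the Cauchy-Schwarz inequality. There are three possibilities.

(a) *The triple is not an arithmetic progression.* The three distances in (10) are distinct. Using (9) for the pair gives $\kappa_j\le1/\sqrt2+1/4<1$.

(b) *It is a progression with step $c$ and middle term $d_2$.* The pair has spacing $2c$. By (8) with $k=c$ and $k=2c$, its excess is at most $G(n_{3c}+n_{4c}-n_c)$. Adding (10) gives $\kappa_{2c}=b_1+b_3<1$, $\kappa_{3c}=\kappa_{4c}=G<1$, and $\kappa_c=b_1+2b_2+b_3-G$. With $X=w_1-w_2$ and $Z=w_0-w_3$,
$$1-\kappa_c=X^2-XZ+Z^2+2w_0w_3>0.$$

(c) *It is a progression with step $c$ and middle term $d_1$ or $d_3$.* Reversing the channel preserves $\beta$, so we may assume that the middle term is $d_1$. The pair has spacing $c$. By (8) with $k=c$ and $k=2c$, its excess is at most $Gn_{3c}$. For the triple use the test point $2d_2-d_1$, where $|e_C|\ge b_2n_c-b_1n_{2c}-b_3n_{3c}$. This gives
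$$\begin{aligned}\kappa_c&=2w_0w_1+w_2w_3,\\ \kappa_{2c}&=w_0w_1+w_1w_2+w_2w_3,\\ \kappa_{3c}&=w_0w_2+w_2w_3+w_3w_1.\end{aligned}$$
Each is less than 1, since $2w_iw_j\le w_i^2+w_j^2$ and all gains are nonzero. This proves (7).

*Step 3: the remainder.* Let $T=\bigcup_CT_C$. The sets $S_+$, $T$ and $J$ are disjoint, and their union $I$ has at most 18 points. Put
$$N=\sum_{\ell>0,\ \ell\notin I}|e[\ell]|.$$
For each cluster take $E=\{t\pm k:\ t\in C\cup\{0\},\ k\in I\}$, which has at most 144 points. By (6),
$$\sum_{k\notin E}|\varphi_C[k]|\le(1+\|\beta_C\|_1)\,2N\le5N.$$
Lemma 2 bounds $|\varphi_C|$ by $2900PN/\lambda$ on $C\cup T_C$. There are at most 12 such points over all clusters, so these errors total at most $N/2$. Together with (7), this yields
$$\sum_{\ell>0,\ \ell\notin S}|e[\ell]|-\sum_{\ell\in S_+}|e[\ell]|\ \ge\ \frac N2+\sum_{j\in J}(1-\kappa_j)n_j.$$
If the right side were zero, $e=q*R$ would vanish on $[-K,K]$. Positive definiteness of the Toeplitz matrix of $R$ would then force $q=0$. □

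## 4. FAILURE AT EVERY SEPARATION

With a fourth echo, three strong lags can each be given a neighbor on both sides. This is enough to defeat the criterion.

**Theorem 3.** *For any $D\ge2$, consider the $D$-separated delays*
$$0,\quad D+3,\quad2D+4,\quad3D+6,\quad4D+6.$$

*(i) If $K>P$ and the gains are proportional to $(1,4,4,4,1)$, then (1) fails for every source, and Lemma 1 applies with $\Delta=1/14$.*

*(ii) For every $\mu_0>1$ there are gains with $\mu\le\mu_0$ for which (1) fails, for every source if $K>P$ and for some source if $K=P$.*

*In particular, $D^*(M,\mu_0)=\infty$ whenever $M\ge4$ and $\mu_0>1$.*

*Proof.* We use unnormalized gains. In (i), $\beta[0]=50$ and $\|\beta\|_1=196$. The positive half of $\beta$ is the sum of a run $(4,16,16,4)$ starting at $D$, a run $(4,16,4)$ starting at $2D+2$, and three single taps of sizes $4,4,1$.

The centered filter $f=(-\frac14,1,-\frac14)$ preserves $\beta[0]$. It maps the two runs to
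$$(-1,0,11,11,0,-1)\qquad\text{and}\qquad(-1,0,14,0,-1),$$
and multiplies the norm of a single tap by $3/2$. Hence
$$\|f*\beta\|_1\le75+2(24+16+13.5)=182=\tfrac{13}{14}\cdot196.$$

In (ii), take gains $(\epsilon,1,g,g,\epsilon)$ with $\epsilon,g>0$, and $f=(-t,1,-t)$ with $t>0$ sufficiently small. The norm of a positive run of length at least three drops by $2t$ times the sum of its interior taps. The norm of a single tap is multiplied by $1+2t$. The interior taps on each side of the origin are $g,g^2,g$, so
$$\|f*\beta\|_1-\|\beta\|_1\le2t\,\big(1-4g+O(\epsilon)\big).$$
This is negative for $g>1/4$ and small $\epsilon$. As $\epsilon\to0$ we have $\mu\to(4g+2g^2)/(1+2g^2)$, which equals 1 at $g=1/4$. Choose $g$ slightly above $1/4$ and apply (4). □

The $\ell_0$ criterion also fails at arbitrarily large separations. Theorem 1 of [10] asserts that $h$ minimizes it whenever $P\le K<P+D/2$. Its proof assumes that the taps of $\beta$ inherit the separation of the paths, and without that assumption the statement is false.

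**Proposition 2.** *For $K=P+1$ and any $D\ge14$, there is a $D$-separated channel for which $h$ does not minimize the $\ell_0$ version of (1), whatever the source.*

*Proof.* Place equal gains at the delays $iD$ and $14D+k(D+1)$, where $0\le i,k<14$. The positive lags between the two groups are $(14+k-i)D+k$. They are all distinct, so $\|\beta\|_0\ge392$.

Grouped by $k-i$ and by sign, these lags form 54 constant runs. The terms within the two groups occupy at most 53 lags. The filter $f=(-\frac12,1,-\frac12)$ preserves $\beta[0]$ and leaves at most four nonzero taps of each constant run. Thus $f*h$ is feasible, and $\|f*\beta\|_0\le4\cdot54+3\cdot53=375$. □

## 5. MANY WEAK ECHOES

When $\mu<1$, separation restores exactness for any number of echoes.

**Theorem 4.** *Problem (1) is exact for every source if $D>K-P$ and*
$$\mu+\frac{2PM}{D-K+P}<1.$$
*Hence $D^*(M,\mu_0)\le2PM/(1-\mu_0)+K$ for $\mu_0<1$.*

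*Proof.* Let $\tilde h$ be feasible, and put $f=\tilde h*r$, $v=f-f[0]\delta$ and $D'=D-K+P$. By (3), the sequence $(v[K-P+j])_{j\ge1}$ lies in the $P$-dimensional space of one-sided solutions of the AR recursion. The left shift preserves this space and does not increase the norm. Its sensitivities are therefore nonincreasing, and (5) gives $\sum_{i\ge1}\sigma_{iD'}\le P/D'$.

For each $i\ge1$ there are at most $M$ lags $\tau_{m+i}-\tau_m$, and each is at least $iD\ge K-P+iD'$. Consequently,
$$\sum_{\ell\in S}|v[\ell]|\le\frac{PM}{D'}\|v\|_1.$$
The constraint gives $e=v+\gamma*v-c\beta$, where $c=(\gamma*v)[0]$. Since $\mu<1$, the right side of (2) is at least
$$\Big(1-\frac{2PM}{D'}\Big)\|v\|_1-\sum_{\ell\ne0}|(\gamma*v)[\ell]|-\mu|c|\ \ge\ \Big(1-\frac{2PM}{D'}-\mu\Big)\|v\|_1.$$
This is positive unless $v=0$, in which case $\tilde h=h$. □

One might expect arbitrarily faint echoes to need little separation. In fact the term $2PM$ cannot be reduced by any constant factor, and below it the spectral error does not vanish as $M$ grows.

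**Theorem 5.** *For every $\epsilon\in(0,1)$ and $\mu_0>0$ there exist $\Delta>0$ and $M_0$ with the following property. For all $M\ge M_0$ and $K\ge P\ge1$, there are an AR($P$) source and a $(2-2\epsilon)PM$-separated channel, with at most $M$ echoes and $\mu\le\mu_0$, for which the minimum in (1) is at most $(1-\Delta)\|\beta\|_1$.*

*Proof.* We start with $P=1$, and construct separated delays whose differences carry more than half of the mass of an exponential.

*Step 1: the delays.* Let $p$ be the largest prime with $p^2\le M$. By the prime number theorem, $p^2=(1-o(1))M$. Write $\langle\cdot\rangle$ for the residue modulo $p$ in $\{0,\dots,p-1\}$. Set $W=\lceil(2-\epsilon)p^2\rceil$ and $\xi_i=\langle i^2+\alpha i+\alpha'\rangle$, with $\alpha,\alpha'$ to be chosen. Up to a common shift, the delays are
$$t_k=Wk+p\,\xi_i+\langle j^2\rangle,\qquad k=pi+j,\quad0\le i<p,\quad1\le j<p.$$
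Consecutive delays with the same $i$ differ by at least $W-p$. When $i$ changes, $k$ advances by two, and the gap is at least $2W-p^2\ge W$. The separation therefore exceeds $(2-2\epsilon)M$ for large $M$.

*Step 2: distinct lags.* Call a pair $k<k'$ *good* if $i\ne i'$, $j\ne j'$ and $|\xi_{i'}-\xi_i|\le(1-\epsilon/2)p-1$. Its lag is
$$t_{k'}-t_k=W(k'-k)+z,\qquad|z|<W/2,$$
so the lag determines $k'-k$ and $z$. Modulo $p$, these are $j'-j\not\equiv0$ and $j'^2-j^2$. Since $p$ is odd, they determine $j$ and $j'$. We then know $i'-i\not\equiv0$ and
$$\xi_{i'}-\xi_i\equiv(i'-i)(i'+i+\alpha)\pmod p,$$
which determine $i$ and $i'$. Good pairs thus have distinct lags.

*Step 3: their mass.* Put $\theta=\epsilon/8$, $a=\exp(-1/(\theta p^2W))$ and $\psi[\ell]=a^{|\ell|}$. Then
$$\|\psi\|_1=\coth\frac1{2\theta p^2W}=(2+o(1))(2-\epsilon)\theta p^4,\qquad\|\psi\|_1\ge2\theta p^4.$$
A good pair contributes at least $\exp(-(k'-k+1)/(\theta p^2))$ to $\sum_{S_+}\psi$. Summed over all pairs $0\le k<k'<p^2$, these weights give
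$$(1+o(1))\,p^4\int_0^1(1-u)\exp(-u/\theta)\,du\ \ge\ (1+o(1))\,p^4\theta(1-\theta).$$
The inequality follows by extending the integral to infinity.

Only $O(p^3)$ pairs have $i=i'$, $j=j'$ or $jj'=0$. Draw $\alpha,\alpha'$ independently and uniformly modulo $p$. For $i\ne i'$, the values $\xi_i,\xi_{i'}$ are independent and uniform. Each remaining pair is therefore good with probability $1-\epsilon^2/4+o(1)$. Averaging shows that, for large $p$, some $\alpha,\alpha'$ give
$$\frac{\sum_{\ell\in S}\psi[\ell]}{\|\psi\|_1}\ \ge\ \frac{(1-\theta)(1-\epsilon^2/4)}{2-\epsilon}-o(1)\ \ge\ \frac12+\frac\epsilon8.\tag{11}$$

*Step 4: a better filter.* Let $\nu=\min(\mu_0,\epsilon/8)/3$. Give the first path gain 1 and every echo gain $\nu/p^2$, and normalize. Then $\mu\le(1+\nu)^2-1\le3\nu$, and $\beta[\ell]\ge\nu^2/(2p^4)$ on $S$.

Take the source $A(z)=1-az^{-1}$, whose autocorrelation is proportional to $\psi$. Changing only the central tap of $h$ produces the output
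$$y=\beta-\eta\,\beta*\psi,\qquad\eta=\nu^2/(4p^4).$$
Since $0<\beta*\psi\le2$, this output is nonnegative on $S\cup\{0\}$ and negative elsewhere. Writing $\beta*\psi=\psi+\gamma*\psi$ and using (11), we get
$$\|\beta\|_1-\|y\|_1\ \ge\ \eta\Big(\frac\epsilon4-\mu\Big)\|\psi\|_1\ \ge\ \frac{\epsilon^2\nu^2}{128}.$$
Moreover, $\|\beta\|_1\le2$ and $y[0]\ge1-2\eta\to1$. Dividing the filter by $y[0]$ proves the claim for large $M$, with $\Delta=\epsilon^2\nu^2/300$.

For general $P$, multiply all delays by $P$ and take $A(z)=1-az^{-P}$. This only inserts zeros in the sequences above, and the competing filter has half-length $P\le K$. □

For fixed $K$, $P$ and $0<\mu_0<1$, Theorems 4 and 5 give
$$2\le\liminf_{M\to\infty}\frac{D^*(M,\mu_0)}{PM}\le\limsup_{M\to\infty}\frac{D^*(M,\mu_0)}{PM}\le\frac2{1-\mu_0}.$$

## 6. MULTIPLE SENSORS

For several sensors, [10] minimizes the sum of $\|\tilde h*R_{ij}\|_1$ over all auto- and cross-correlations $R_{ij}=\beta_{ij}*r$, with the scale fixed by one autocorrelation. This improved the accuracy in simulation. In the worst case, however, it can turn exact recovery into failure.

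**Proposition 3.** *Let $K>P$ and $D\ge10K$. There are four $D$-separated channels, with four echoes each, such that for every source (1) is exact at each sensor, while $h$ does not minimize the joint criterion.*

*Proof.* Give sensor $i$ a direct path of gain 1, and echoes of gain $1/50$ at the delays $m(D+1)+\delta[m-i]$, $1\le m\le4$. Each channel has $\mu\le\zeta\triangleq1.08^2-1<1/5$, and $8P/(D-K+P)\le4/5$. Theorem 4 thus applies to each sensor.

Let $t=1/2500$ and $f=(-t,1,-t)$. Each $\beta_{ii}$ is $\delta$ plus a nonnegative remainder. For $i\ne j$, each $\beta_{ij}$ is the centered triple $(t,1,t)$ plus a nonnegative remainder. All remainders have norm at most $\zeta$.

Convolution with $f$ preserves $\beta_{ii}[0]$. It raises the norm of $\delta$ by $2t$, lowers that of $(t,1,t)$ by $2t$, and raises that of a remainder by at most $2t\zeta$. Replacing $h$ by $f*h$ therefore changes the sum over $i\le j$ by at most $2t(4-6+10\zeta)<0$. If both orders of each pair are counted, the bound is $2t(4-12+16\zeta)<0$. □

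## 7. CONCLUSION

For integer delays and exact correlations, path separation alone guarantees $\ell_1$ recovery precisely when there are at most three echoes. For many weak echoes the required separation is about $2PM$. These limits belong to the sparsity criterion, since a linear estimate based on the central lags succeeds at separation $P+1$.

We have not optimized the constant in Theorem 2. The case $\mu_0=1$ remains open, as does the need for the factor $1/(1-\mu_0)$ in Theorem 4. Our results do not address fractional delays or finite-sample variance, so they do not conflict with the simulations in [10].
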